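\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[vmargin=1in,hmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\Int{\mathrm{I}}
\def\Id{\mathrm{Id}}
\def\one{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Filtering One Feature at a Time: A Short Proof that Synergy Functions Are the Unique Full-Order Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interaction method explains a prediction of a machine learning model by scoring groups of input features. Lundstrom and Razaviyayn showed that, when groups of every size are scored, four axioms leave exactly one method: the synergy function. Their proof combines a strong induction on group size with M\"obius inversion and computations with alternating sums. This work gives a simpler proof under the same assumptions. We observe that the axioms turn two operations on a model into filters on its scores. Freezing a feature at its baseline erases the scores of the groups containing that feature, and subtracting the frozen model erases the scores of the other groups. One filter per feature isolates any chosen score, and completeness then gives its value. Existence takes one line per axiom, and no outside result is used.
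\end{abstract}

\section{Introduction}
The output of a machine learning model often depends on features acting together, and a score for each individual feature cannot show this. \textit{Interaction methods} therefore score groups of features. Because there is rarely a ground truth against which to test the scores, a method is usually justified by proving that it alone satisfies a list of axioms.

Most results of this kind descend from Shapley's characterization of his value \cite{Sha53}. Some concern set functions, as with the Shapley interaction index \cite{GR99} and the Shapley--Taylor index \cite{SDA20}. Others concern models with continuous inputs, where a method may inspect the model anywhere in its domain. The main theorem of Lundstrom and Razaviyayn \cite[Theorem 1 and Corollary 1]{LR23} is of the second kind. It says that completeness, null feature, a weak form of linearity, and a baseline test determine the score of every group. The resulting \textit{synergy function} is the continuous-input form of the Harsanyi dividend \cite{Har63}, or M\"obius transform \cite{Rot64}. The only earlier proof of this theorem that we know is the original one.

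The same function is studied in numerical analysis as the \textit{anchored decomposition}. Kuo, Sloan, Wasilkowski, and Wo\'zniakowski \cite{KSWW10} write each of its terms as a product of commuting operators, one per variable. These operators have recently been applied to fitted models \cite{BA26}, and the corresponding description of the M\"obius transform by iterated differences is also standard \cite{GMR00}. We borrow this product formula and claim no novelty for it or for its algebraic consequences. The step we add is to determine how an \emph{unknown} method, not assumed linear, responds to a single factor of the product.

This paper makes the following \underline{contributions}:
\begin{itemize}
\item We prove uniqueness from a one-feature identity and a single use of completeness. There is no induction over groups, and the argument produces the formula for the method.
\item We read the four axioms off the same product, so that the whole theorem has a self-contained proof of about half a page.
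\item We show that two of the axioms need only be assumed in special cases.
\end{itemize}

\section{Background}

\subsection{Notation and Terminology}
We keep the setting of \cite{LR23}. Features are indexed by $N=\{1,\dots,n\}$, inputs lie in a box $[a,b]\subset\R^n$, and $\F$ is the space of real-valued functions on $[a,b]$. The input to be explained is $x$, the baseline is $x'$, and $y$ is a variable point of the box. For $S\subseteq N$, the point $y_S$ agrees with $y$ on $S$ and with $x'$ outside $S$. A function \textit{does not vary in feature $i$} if changing $y_i$ alone never changes its value. We write $\one$ for an indicator.

\begin{definition}[Full-Order Interaction Method]
A full-order, or $n^{\text{th}}$-order, interaction method $\Int$ assigns a real score $\Int_S(x,x',F)$ to every $S\subseteq N$ and every $(x,x',F)\in[a,b]\times[a,b]\times\F$.
\end{definition}

Each axiom below concerns one pair $(x,x')$ at a time. We therefore fix an arbitrary pair and write $\Int_S(F)$ for the score.

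\subsection{Axioms}
The four axioms of \cite{LR23} are imposed for all $F,G\in\F$ and $S\subseteq N$. The first two are familiar from cost sharing.
\begin{enumerate}
\item \textbf{Completeness}: $\sum_{T\neq\emptyset}\Int_T(F)=F(x)-F(x')$.
\item \textbf{Null Feature}: $\Int_S(F)=0$ whenever $S$ contains a feature in which $F$ does not vary.
\end{enumerate}
The third allows a summand with score zero to be discarded. The fourth gives no credit to a group that has no effect when all other features are at the baseline.
\begin{enumerate}[resume]
\item \textbf{Linearity of Zero-Valued Functions}: $\Int_S(F+G)=\Int_S(F)$ whenever $\Int_S(G)=0$.
\item \textbf{Baseline Test for Interactions}: $\Int_S(F)=0$ whenever $y\mapsto F(y_S)$ is constant.
\end{enumerate}

\subsection{The Synergy Function as a Product}
\begin{definition}[Synergy Function \cite{LR23}]
The synergy of $S\subseteq N$ in $F\in\F$ is the function
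\[
\phi_SF(y)=\sum_{T\subseteq S}(-1)^{|S|-|T|}F(y_T).
\]
\end{definition}
Following \cite{KSWW10}, let $P_i$ freeze feature $i$ at its baseline value, and let $Q_i$ keep the remainder:
\[
P_iF(y)=F(y_1,\dots,y_{i-1},x_i',y_{i+1},\dots,y_n),\qquad Q_i=\Id-P_i.
\]
These linear operators all commute, since the order in which features are frozen is irrelevant. By construction, $P_iF$ does not vary in feature $i$, and $Q_iF(y)=0$ whenever $y_i=x_i'$. In this notation,
\begin{equation}\label{eq:product}
\phi_S=\prod_{i\in S}Q_i\prod_{i\notin S}P_i.
\end{equation}
Indeed, multiply out the factors $Q_i=\Id-P_i$. Choosing $\Id$ for $i\in T$ and $-P_i$ for $i\in S\setminus T$ gives the term $(-1)^{|S|-|T|}\prod_{i\notin T}P_i$, and $\prod_{i\notin T}P_i$ sends $F$ to $y\mapsto F(y_T)$.

\section{Feature Filters and Full-Order Interactions}

\subsection{Motivation: Isolating One Score}
How can one score be found without first finding the scores of smaller groups? Take $x'=(0,0)$ and $F(y)=\alpha+\beta y_1+\gamma y_2+\delta y_1y_2$, and suppose that a method satisfying the axioms gives the groups $\{1\},\{2\},\{1,2\}$ the scores $(u,v,w)$. Split the model along its first feature:
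\[
F=P_1F+Q_1F=(\alpha+\gamma y_2)+(\beta y_1+\delta y_1y_2).
\]
By null feature, the first part scores zero on $\{1\}$ and $\{1,2\}$. By the baseline test, the second part scores zero on $\{2\}$. So for every group one part scores zero, and by Axiom 3 the other part receives the whole score. In particular, $Q_1F$ has scores $(u,0,w)$. Splitting again along the second feature gives
\[
P_2Q_1F=\beta y_1\ \text{ with scores }(u,0,0),\qquad
Q_2Q_1F=\delta y_1y_2\ \text{ with scores }(0,0,w).
\]
Completeness now says that $u=\beta x_1$ and $w=\delta x_1x_2$.

\subsection{The Characterization Theorem}
The general case is no harder. The operator $Q_i$ keeps only the scores of groups that contain $i$, and $P_i$ keeps only the scores of groups that omit $i$. The one group that passes all $n$ filters in Eq.~\eqref{eq:product} is $S$.

\begin{theorem}\label{thm:main}\textit{(\cite[Thm 1 and Cor 1]{LR23})}
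Exactly one full-order interaction method on $[a,b]\times[a,b]\times\F$ satisfies Axioms 1--4. It is given by
\begin{equation}\label{eq:method}
\Int_S(F)=\phi_SF(x)\quad\text{for }S\neq\emptyset,\qquad \Int_\emptyset(F)=0.
\end{equation}
\end{theorem}
The full proof is in Appendix~\ref{app:main}, and Appendix~\ref{app:table} compares it with the original.

The empty group calls for a comment. The hypothesis of the baseline test always holds for $S=\emptyset$, so the axioms as written force $\Int_\emptyset(F)=0$, whereas $\phi_\emptyset F=F(x')$. To identify the method with $\phi$ at the empty group too, as \cite[Corollary 1]{LR23} does, one should exempt $\emptyset$ from the test and set $\Int_\emptyset(F)=F(x')$ by convention. This choice satisfies Axiom 3, and no axiom relates $\Int_\emptyset$ to another score, so the proof covers both readings.

\subsection{Pure Interactions and Weaker Axioms}
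We close with two complements, neither of which is needed for Theorem~\ref{thm:main}. Let $V_S$ be the space of functions that vary in no feature outside $S$ and vanish whenever some feature of $S$ is at its baseline value:
\[
V_S=\{G\in\F:\ P_iG=0\text{ for }i\in S,\quad Q_iG=0\text{ for }i\notin S\}.
\]
A nonzero $G\in V_S$ varies in every $i\in S$, since otherwise $G=P_iG=0$. Hence $V_S$ consists of zero and the \textit{pure interaction functions} of $S$ in the sense of \cite{LR23}. The product formula also yields the known decomposition into such functions.

\begin{proposition}\label{prop:decomp}\textit{(\cite{KSWW10}; \cite[Cor 2]{LR23})}
The operator $\phi_S$ maps $\F$ into $V_S$, is the identity on $V_S$, and is zero on $V_T$ for $T\neq S$. Every $F\in\F$ has exactly one representation $F=\sum_{S\subseteq N}G_S$ with $G_S\in V_S$, namely $G_S=\phi_SF$.
\end{proposition}
A proof is included in Appendix~\ref{app:decomp}.

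The original uniqueness argument applies completeness to every restriction $y\mapsto F(y_S)$, including $F$ itself, and applies the baseline test to $y\mapsto F(y)-F(y_S)$. The filter argument asks less of both axioms.

\begin{corollary}\label{cor:weak}
Let $\Int$ satisfy null feature and linearity of zero-valued functions. Suppose that
\begin{enumerate}
\item completeness holds for the functions in each $V_S$, $S\neq\emptyset$, and
\item $\Int_T(F)=0$ whenever $P_iF=0$ for some $i\notin T$.
\end{enumerate}
Then $\Int_S(F)=\phi_SF(x)$ for all $F\in\F$ and all $S\neq\emptyset$.
\end{corollary}
See Appendix~\ref{app:weak} for the proof.

\section{Concluding Remarks}
Null feature and the baseline test are complementary. When a model is split along a feature, one axiom governs the groups that contain the feature, and the other governs the rest. This is why so weak a form of linearity suffices: for every group, one of the two summands has score zero. The proof uses no regularity of the model and never leaves a linear space of models that is closed under the $P_i$. It therefore applies unchanged to methods defined only on continuous, real-analytic, or polynomial models.

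\appendix
\section*{Appendix}

\section{Table of Proof Steps}\label{app:table}
The middle column summarizes Appendices C.1 and C.2 of \cite{LR23}, which prove uniqueness and existence respectively. The only preparation needed for the right column is Eq.~\eqref{eq:product}.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{2.5cm}|p{5.8cm}|p{5cm}|}
\hline
Step & Original proof & This proof\\
\hline\hline
Uniqueness & restriction to $S$, a base case, and strong induction on $|S|$ over all models & a one-feature identity and one use of completeness\\
\hline
Formula & supplied separately, then verified & produced by the uniqueness step\\
\hline
Completeness & cites M\"obius inversion & $P_i+Q_i=\Id$\\
\hline
Null feature & splits an alternating sum and cancels terms in pairs & $Q_iF=0$\\
\hline
Baseline test & evaluates an alternating binomial sum & $Q_i$ sends constants to $0$\\
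\hline
\end{tabular}
\end{center}
Two ideas in the proof below have classical precedents. Applying completeness to an elementary function on which most scores vanish goes back to Shapley \cite{Sha53}. The fact that a score involving $i$ depends only on the marginal effect $Q_iF$ is an analogue of Young's marginality principle \cite{You85}.

\section{Proofs of Claims}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\textbf{Uniqueness}: Let $\Int$ satisfy the axioms, and take $G\in\F$, $i\in N$, and $T\subseteq N$. If $i\in T$, then $\Int_T(P_iG)=0$ by null feature. If $i\notin T$, then $Q_iG(y_T)=0$ for all $y$, so $\Int_T(Q_iG)=0$ by the baseline test. In either case one summand of $G=P_iG+Q_iG$ has score zero, and by Axiom 3 the other has score $\Int_T(G)$. That is,
\begin{equation}\label{eq:filter}
\Int_T(Q_iG)=\one_{i\in T}\,\Int_T(G),\qquad \Int_T(P_iG)=\one_{i\notin T}\,\Int_T(G).
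\end{equation}
Applying this to each factor in Eq.~\eqref{eq:product} gives $\Int_T(\phi_SF)=\one_{T=S}\,\Int_T(F)$. For $S\neq\emptyset$, completeness then yields
\[
\Int_S(F)=\sum_{T\neq\emptyset}\Int_T(\phi_SF)=\phi_SF(x)-\phi_SF(x')=\phi_SF(x),
\]
where $\phi_SF(x')=0$ because $\phi_S$ has a factor $Q_i$. Finally, $\Int_\emptyset(F)=0$ by the baseline test.

\medskip\noindent
\textbf{Existence}: Define $\Int$ by Eq.~\eqref{eq:method}. It is linear in $F$, so Axiom 3 holds. The other axioms follow from Eq.~\eqref{eq:product}, whose factors may be applied in any order.
\begin{itemize}
\item \textbf{Completeness}: $\sum_{S\subseteq N}\phi_S=\prod_{i\in N}(P_i+Q_i)=\Id$, and $\phi_\emptyset F=F(x')$.
\item \textbf{Null Feature}: If $F$ does not vary in a feature $i\in S$, then $Q_iF=0$, so $\phi_SF=0$.
\item \textbf{Baseline Test}: The hypothesis says that $\big(\prod_{i\notin S}P_i\big)F$ is constant, and any factor $Q_j$, $j\in S$, sends a constant to $0$. For $S=\emptyset$ the score is $0$ by definition.\qedhere
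\end{itemize}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:decomp}}\label{app:decomp}
\begin{proof}
Since $P_i^2=P_i$, we have $P_iQ_i=Q_iP_i=0$, so $\phi_SF\in V_S$ by Eq.~\eqref{eq:product}. On $V_T$, the operators $Q_i$ and $P_i$ act as the scalars $\one_{i\in T}$ and $\one_{i\notin T}$, so $\phi_S$ acts as $\one_{T=S}$. The representation exists because $\sum_S\phi_S=\Id$. It is unique because applying $\phi_S$ to $F=\sum_TG_T$ gives $\phi_SF=G_S$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:weak}}\label{app:weak}
\begin{proof}
For $S\neq\emptyset$, the uniqueness argument of Appendix~\ref{app:main} uses the baseline test only to obtain $\Int_T(Q_iG)=0$ for $i\notin T$. The second assumption supplies this, because $P_iQ_iG=0$. The argument uses completeness only for $\phi_SF$, which lies in $V_S$ by Proposition~\ref{prop:decomp} and is therefore covered by the first assumption.
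\end{proof}

\end{document}
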